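# A Short Proof of Weak Convergence for the Preconditioned Alternating Direction Method of Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Bredies and Sun on the weak convergence of preconditioned ADMM for convex problems in real Hilbert spaces. We assume that a saddle point exists, that the proximal terms are positive semi-definite, and that the two subproblems have unique solutions depending continuously on arbitrary right-hand sides. The last property follows from the strong monotonicity assumed in the original theorem. Its five alternative side conditions are not needed, as already follows from work of Bredies, Chenchene, Lorenz and Naldi. Their proof bounds the iterates by a Lipschitz estimate, identifies cluster points by maximal monotonicity, and then passes from a seminorm back to the iterates. We replace these steps by one application of monotonicity at a perturbed resolvent point. The rest is the classical Fejér–Opial argument.

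**Keywords** Alternating direction method of multipliers · Degenerate proximal point method · Weak convergence

**Mathematics Subject Classification** 65K10 · 90C25 · 47H05

## 1 Introduction

The *alternating direction method of multipliers* (ADMM) [2, 3] minimizes a sum of two convex functionals under an affine constraint by updating the two variables in turn. Its preconditioned version adds positive semi-definite proximal terms, which can make the updates much cheaper.

The classical convergence analysis identifies ADMM with a proximal point method for a dual problem [4]. Bredies and Sun [1] instead write the preconditioned method as an iteration $q^{k+1}=(\mathcal M+\mathcal A)^{-1}\mathcal Mq^k$ whose state contains the primal variables. Here $\mathcal A$ is monotone and $\mathcal M$ is only positive semi-definite, so the usual estimates control only $\mathcal M^{1/2}q^k$. Their main result [1, Theorem 3.7] is that $q^k$ nevertheless converges weakly. It assumes a saddle point, strongly monotone subproblems, and one of five conditions involving injectivity, compactness or weak closedness. These conditions enter through a long demiclosedness lemma.

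We prove this theorem by a direct argument which uses none of the five conditions. The idea is to add a small multiple of an arbitrary vector $h$ to the argument of $(\mathcal M+\mathcal A)^{-1}$ and to compare the iterates with the resulting point. Monotonicity then bounds $\limsup_k\langle h,q^k\rangle$, even for $h$ in the kernel of $\mathcal M$. This gives weak convergence and optimality of the limit together. We need no a priori bound on $q^k$, no closedness property of a graph and no maximality of $\mathcal A$. Continuity of the resolvent is enough.

The closest earlier work, and the simplest previous proof known to us, is that of Bredies, Chenchene, Lorenz and Naldi [5, Theorem 2.9, Corollary 2.10]. They prove weak convergence when $\mathcal A$ is maximally monotone with a zero and $(\mathcal M+\mathcal A)^{-1}$ is Lipschitz continuous. This already removes the five conditions; see [6] for an application to preconditioned ADMM. Svaiter [7] had earlier settled the corresponding question for the Douglas–Rachford method, and Sun [8] analyzes preconditioned ADMM through a gap function. For preconditioners with closed range, weaker monotonicity assumptions are studied in [9, 10]. The full iterates are handled there under additional conditions, in [10] bounded recovery and demiclosedness. The finite-dimensional theory is developed further in [11].

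The reformulation in Section 2 is that of [1], and passing to a factor of $\mathcal M$ is standard [5, 12]. Lemma 3.1 is the usual proximal point estimate [13], and the uniqueness argument in Theorem 3.3 is Opial's [14]. Perturbing by $th$ and letting $t\to0$ is Minty's device [15]. Our contribution is its use in Lemma 3.2 to obtain weak convergence of the iterates themselves, which we have not seen elsewhere.

Section 2 sets up the iteration, Section 3 proves convergence, and Section 4 compares the argument with the earlier ones. A short conclusion follows.

## 2 Preconditioned ADMM in Proximal Point Form

Let $X,Y,Z$ be real Hilbert spaces, let $A:X\to Z$ and $B:Y\to Z$ be bounded and linear, and let $c\in Z$. For proper, convex and lower semi-continuous functionals $F$ on $X$ and $G$ on $Y$, consider

$$\min_{u\in X,\ p\in Y}\ F(u)+G(p)\qquad\text{subject to}\quad Au+Bp=c. \tag{2.1}$$

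Its Lagrangian is $\mathcal L(u,p,\lambda)=F(u)+G(p)+\langle\lambda,Au+Bp-c\rangle$. By the definition of the subgradient, $(u,p,\lambda)$ is a saddle point of $\mathcal L$ if and only if

$$-A^*\lambda\in\partial F(u),\qquad -B^*\lambda\in\partial G(p),\qquad Au+Bp=c. \tag{2.2}$$

Fix $r>0$ and bounded self-adjoint operators $N$ on $X$ and $L$ on $Y$ with

$$N-rA^*A\ge0,\qquad L-rB^*B\ge0. \tag{2.3}$$

The preconditioned method is

$$\begin{cases}
\bar u^{k+1}=(N+\partial F)^{-1}\big[A^*(rc-\bar\lambda^k-rB\bar p^k)+(N-rA^*A)\bar u^k\big],\\
\bar p^{k+1}=(L+\partial G)^{-1}\big[B^*(rc-\bar\lambda^k-rA\bar u^{k+1})+(L-rB^*B)\bar p^k\big],\\
\bar\lambda^{k+1}=\bar\lambda^k+r(A\bar u^{k+1}+B\bar p^{k+1}-c).
\end{cases}\tag{PADMM}$$

In [1], it is assumed that

$$rA^*A+\partial F\ \text{ and }\ rB^*B+\partial G\ \text{ are strongly monotone.} \tag{2.4}$$

We only require that

$$(N+\partial F)^{-1}\ \text{ and }\ (L+\partial G)^{-1}\ \text{ are everywhere defined, single-valued and continuous.} \tag{2.5}$$

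Conditions (2.3) and (2.4) imply (2.5), for the standard reason that makes the method well-defined. A strongly monotone subdifferential of a proper, convex, lower semi-continuous functional is surjective [16, Theorem 20.40, Proposition 22.8]. Its inverse is single-valued and Lipschitz continuous by the Cauchy–Schwarz inequality. This applies to $N+\partial F=\partial\big(F+\frac12\langle N\cdot,\cdot\rangle\big)$, which is strongly monotone by (2.3) and (2.4), and likewise to $L+\partial G$.

On $\mathcal U=Z\times X\times Z\times Y$, with elements $q=(x,u,v,p)$, define

$$\mathcal Aq=\begin{pmatrix}0&A&0&B\\-A^*&\partial F&A^*&0\\0&-A&0&-B\\-B^*&0&B^*&\partial G\end{pmatrix}q+\begin{pmatrix}-c\\0\\c\\0\end{pmatrix},\qquad
\mathcal M=\begin{pmatrix}\frac2rI&A&0&B\\A^*&N&A^*&0\\0&A&\frac2rI&-B\\B^*&0&-B^*&L\end{pmatrix}.$$

The theorem of [1] concerns the iteration

$$0\in\mathcal M(q^{k+1}-q^k)+\mathcal Aq^{k+1},\qquad q^0\in\mathcal U. \tag{2.6}$$

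We return to (PADMM) in Corollary 3.4.

**Lemma 2.1.** *Let (2.3) and (2.5) hold.*

*(i) $\mathcal A$ is monotone, and $0\in\mathcal Aq$ if and only if $(u,p,v-x)$ is a saddle point of $\mathcal L$.*

*(ii) $\mathcal M$ is bounded, self-adjoint and positive semi-definite.*

*(iii) $\mathcal J=(\mathcal M+\mathcal A)^{-1}$ is everywhere defined, single-valued and continuous.*

*Proof.* (i) The operator $\mathcal A$ is the sum of a skew-adjoint linear operator, a constant, and the monotone operator $\operatorname{diag}(0,\partial F,0,\partial G)$. The rows of $0\in\mathcal Aq$ are (2.2) with $\lambda=v-x$.

(ii) Boundedness and self-adjointness are clear. Expanding the squares shows that

$$\langle\mathcal Mq,q\rangle=\tfrac1r\|rAu+x+v\|^2+\tfrac1r\|rBp+x-v\|^2+\langle(N-rA^*A)u,u\rangle+\langle(L-rB^*B)p,p\rangle,$$

which is non-negative by (2.3).

(iii) The entries of $\mathcal M+\mathcal A$ below the diagonal cancel. Hence $(g_1,g_2,g_3,g_4)\in(\mathcal M+\mathcal A)q$ is equivalent to

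$$\begin{aligned}p&=(L+\partial G)^{-1}g_4, & v&=rBp+\tfrac r2(g_3-c),\\ u&=(N+\partial F)^{-1}(g_2-2A^*v), & x&=\tfrac r2(g_1+c)-r(Au+Bp).\end{aligned}$$

By (2.5), these formulas determine $p,v,u,x$ in turn as continuous functions of $(g_1,g_2,g_3,g_4)$. □

Thus (2.6) means $q^{k+1}=\mathcal Tq^k$ with $\mathcal T=\mathcal J\mathcal M$, and the fixed points of $\mathcal T$ are exactly the zeros of $\mathcal A$.

## 3 Convergence of the Iteration

In this section, (2.3) and (2.5) hold and $\mathcal L$ has a saddle point $(\hat u,\hat p,\hat\lambda)$. Then $(0,\hat u,\hat\lambda,\hat p)$ is a zero of $\mathcal A$.

Every bounded, self-adjoint, positive semi-definite operator has a square root with the same properties [17, §104]. Let $\mathcal R=\mathcal M^{1/2}$ and $w^k=\mathcal Rq^k$. For $k\ge1$, (2.6) says that $\mathcal R(w^{k-1}-w^k)\in\mathcal Aq^k$. Monotonicity therefore gives

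$$\langle a,q^k-z\rangle\le\langle w^{k-1}-w^k,\ w^k-\mathcal Rz\rangle\qquad\text{whenever } a\in\mathcal Az. \tag{3.1}$$

We use this inequality twice, first at a zero of $\mathcal A$.

**Lemma 3.1.** *For each zero $z$ of $\mathcal A$, the sequence $\|w^k-\mathcal Rz\|$ is non-increasing. Moreover, $\{w^k\}$ is bounded and $w^{k-1}-w^k\to0$.*

*Proof.* With $a=0$, inequality (3.1) is equivalent to

$$\|w^k-\mathcal Rz\|^2+\|w^{k-1}-w^k\|^2\le\|w^{k-1}-\mathcal Rz\|^2.$$

Since a zero exists, $\{w^k\}$ is bounded, and summing over $k$ gives $\sum_k\|w^{k-1}-w^k\|^2<\infty$. □

The second use is at a perturbed resolvent point.

**Lemma 3.2.** *If $w^k\rightharpoonup w$ along a subsequence, then $q^k\rightharpoonup q:=\mathcal J\mathcal Rw$ along the same subsequence. Moreover, $w=\mathcal Rq$ and $q$ is a zero of $\mathcal A$.*

*Proof.* All limits in $k$ are taken along the subsequence. Fix $h\in\mathcal U$ and $t>0$, and put $z_t=\mathcal J(\mathcal Rw+th)$. By the definition of $\mathcal J$, we have $th+\mathcal R(w-\mathcal Rz_t)\in\mathcal Az_t$. So (3.1) yields

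$$t\langle h,q^k-z_t\rangle\le\langle w^{k-1}-w^k,\ w^k-\mathcal Rz_t\rangle-\langle w-\mathcal Rz_t,\ w^k-\mathcal Rz_t\rangle.$$

The first scalar product on the right tends to $0$ by Lemma 3.1, and the second tends to $\|w-\mathcal Rz_t\|^2\ge0$. Hence

$$\limsup_k\,\langle h,q^k\rangle\le\langle h,z_t\rangle.$$

As $t\to0$, continuity of $\mathcal J$ gives $z_t\to q$, so $\limsup_k\langle h,q^k\rangle\le\langle h,q\rangle$. This holds for both $h$ and $-h$, which proves $q^k\rightharpoonup q$. Applying $\mathcal R$ gives $w=\mathcal Rq$, and thus $q=\mathcal J\mathcal Rw=\mathcal J\mathcal Mq$ is a zero of $\mathcal A$. □

The following statement contains [1, Theorem 3.7].

**Theorem 3.3.** *Suppose that (2.3) holds, that (2.4) or merely (2.5) holds, and that $\mathcal L$ has a saddle point. Then, for every $q^0\in\mathcal U$, the sequence generated by (2.6) converges weakly to a fixed point $q^*=(x^*,u^*,v^*,p^*)$ of $\mathcal T$, and $(u^*,p^*,v^*-x^*)$ is a saddle point of $\mathcal L$.*

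*Proof.* Let $w$ and $w'$ be weak limits of two subsequences of $\{w^k\}$. By Lemma 3.2, each is the image under $\mathcal R$ of a zero of $\mathcal A$. By Lemma 3.1, the sequence

$$\|w^k-w\|^2-\|w^k-w'\|^2=2\langle w^k,w'-w\rangle+\|w\|^2-\|w'\|^2$$

therefore converges. Its limits along the two subsequences are $-\|w-w'\|^2$ and $\|w-w'\|^2$, so $w=w'$. Being bounded, $\{w^k\}$ thus converges weakly. Now apply Lemma 3.2 to the whole sequence, and then Lemma 2.1 (i). □

For completeness, we transfer the result to the original variables, essentially by the substitution of [1].

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, every sequence $(\bar u^k,\bar p^k,\bar\lambda^k)$ generated by (PADMM) converges weakly to a saddle point of $\mathcal L$.*

*Proof.* Write $y=v-x$, and let $\Delta$ denote the increment from index $k$ to $k+1$. Taking the sum and the difference of rows 1 and 3, and inserting the sum into row 2, shows that (2.6) is equivalent to

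$$\begin{aligned}
\Delta(x+v+rAu)&=0,\\
\Delta y&=rB\Delta p+r(Au^{k+1}+Bp^{k+1}-c),\\
0&\in(N-rA^*A)\Delta u+A^*y^{k+1}+\partial F(u^{k+1}),\\
0&\in L\Delta p+B^*y^k+\partial G(p^{k+1}).
\end{aligned}$$

Set $u^k=\bar u^{k+1}$, $p^k=\bar p^k$ and $y^k=\bar\lambda^k+r(Au^k+Bp^k-c)$. Define $x^k$ and $v^k$ by $v^k-x^k=y^k$ and $v^k+x^k=-rAu^k$. The first line then holds by construction, and the other three are the updates for $\bar\lambda^{k+1}$, $\bar u^{k+2}$ and $\bar p^{k+1}$, respectively. Theorem 3.3 gives $\bar u^k\rightharpoonup u^*$ and $\bar p^k\rightharpoonup p^*$. Since $Au^*+Bp^*=c$, it also gives $\bar\lambda^k\rightharpoonup v^*-x^*$. □

**Remark 3.5.** The convergence proof does not use the block structure. It shows that (2.6) converges weakly to a zero of $\mathcal A$ in any real Hilbert space, provided that $\mathcal A$ is monotone, has a zero, and properties (ii) and (iii) of Lemma 2.1 hold.

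## 4 The Relation to Earlier Proofs

All three proofs start from the block computations of Lemma 2.1 and the estimate of Lemma 3.1. Table 1 lists what each does afterwards.

| Task | Proof in [1] | Proof via [5] | Present proof |
|---|---|---|---|
| Bound $q^k$ | Lipschitz estimate for $\mathcal T$ | Lipschitz continuity of $\mathcal J$ | Not needed |
| Show that cluster points are solutions | Demiclosedness of $I-\mathcal T$, in five cases | Maximality of $\mathcal A$, then weak–strong closedness of its graph | Lemma 3.2 |
| Compare two cluster points | Opial's argument in a seminorm | Opial's argument in a seminorm | Opial's argument for $w^k$ |
| Return from the seminorm to $q^k$ | Lipschitz estimate for $\mathcal T$ | Single-valuedness of $\mathcal T$ | Lemma 3.2 |

*Table 1: The steps of the three convergence proofs.*

The classical proof for $\mathcal M=I$ has three steps: Fejér monotonicity, identification of cluster points, and Opial's argument. The earlier proofs handle a degenerate $\mathcal M$ by adding steps before and after. The present proof keeps three steps, because Lemma 3.2 identifies the cluster points and recovers $q^k$ at once.

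The saving is naturally smaller against [5] than against [1], and [5] also covers relaxed iterations, which we do not treat. Maximality of $\mathcal A$ still holds in our setting, but it never has to be verified or used.

The Lipschitz hypothesis, on the other hand, is actually weakened. For example, let $X=\mathbb R^2$, $Z=\mathbb R$, $Au=u_1$, $N=rA^*A$ and $F(u)=\frac14(u_2-u_1)^4$. Then

$$(N+\partial F)^{-1}(g_1,g_2)=\big(s,\ s+\sqrt[3]{g_2}\big),\qquad s=(g_1+g_2)/r,$$

is continuous but not Lipschitz continuous, and (2.4) fails. In finite dimensions, boundedness of the iterates without a Lipschitz condition is also obtained in [11]. Lemma 3.2 works in any dimension and does not require $\mathcal M$ to have closed range.

## 5 Conclusions

For convex problems with a saddle point, positive semi-definite proximal terms and subproblems satisfying (2.5), weak convergence of preconditioned ADMM follows from two uses of the monotonicity inequality (3.1) and Opial's argument. The degeneracy of the metric requires no separate step.

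## References

[1] Bredies, K., Sun, H.: A proximal-point analysis of the preconditioned alternating direction method of multipliers. SFB-Report 2015-006, Graz (2016). Journal version: J. Optim. Theory Appl. 173, 878–907 (2017). Numbering refers to the report.

[2] Glowinski, R., Marrocco, A.: Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité d'une classe de problèmes de Dirichlet non linéaires. ESAIM Math. Model. Numer. Anal. 9(2), 41–76 (1975)

[3] Gabay, D., Mercier, B.: A dual algorithm for the solution of nonlinear variational problems via finite element approximation. Comput. Math. Appl. 2(1), 17–40 (1976)

[4] Eckstein, J., Bertsekas, D. P.: On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. 55, 293–318 (1992)

[5] Bredies, K., Chenchene, E., Lorenz, D. A., Naldi, E.: Degenerate preconditioned proximal point algorithms. SIAM J. Optim. 32(3), 2376–2401 (2022). Numbering refers to arXiv:2109.11481.

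[6] Sun, D., Yuan, Y., Zhang, G., Zhao, X.: Accelerating preconditioned ADMM via degenerate proximal point mappings. SIAM J. Optim. 35(2), 1165–1193 (2025)

[7] Svaiter, B. F.: On weak convergence of the Douglas–Rachford method. SIAM J. Control Optim. 49(1), 280–287 (2011)

[8] Sun, H.: Analysis of fully preconditioned ADMM with relaxation in Hilbert spaces with applications to imaging. arXiv:1611.04801 (2016)

[9] Xue, F., Zhang, H.: On degenerate preconditioned proximal point methods under restricted monotonicity. arXiv:2401.08431 (2024)

[10] Alcantara, J. H.: Degenerate preconditioned proximal point algorithms as forward methods for nonmonotone inclusions. arXiv:2611.20523 (2026)

[11] Li, X., Rockafellar, R. T., Sun, D.: Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization. arXiv:2609.23519 (2026)

[12] Clason, C., Valkonen, T.: Introduction to Nonsmooth Analysis and Optimization, Section 9.3. arXiv:2001.00216 (2020)

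[13] Rockafellar, R. T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. 14(5), 877–898 (1976)

[14] Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Amer. Math. Soc. 73(4), 591–597 (1967)

[15] Minty, G. J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341–346 (1962)

[16] Bauschke, H. H., Combettes, P. L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 1st edn. Springer, New York (2011)

[17] Riesz, F., Sz.-Nagy, B.: Functional Analysis. Ungar, New York (1955)
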